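\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\Ss}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Stationarity of In-Context Gradient Descent\\ for Categorical Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationarity theorem of Wang et al.\ is revisited. It concerns attention networks for categorical observations, and states that the population cross-entropy has a stationary point at which the network performs functional gradient descent (GD). We give a proof consisting of one reflection and one penalized minimization. It applies to every depth and attention map, and never differentiates the network. As with the original argument, the stationary point is reached as a limit and may lie at infinity. A softmax example shows that this qualification, missing from the original statement, cannot be removed. For RBF attention with fixed positive step sizes and independent covariates on the sphere, we show that the point is finite.
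\end{abstract}

\section{Introduction}

An attention network can run a learning algorithm on the examples in its prompt. With suitable weights, each layer takes one step of gradient descent (GD) on a loss defined by those examples \citep{vonoswald,cheng}. To connect such a construction with training, one asks whether its weights are stationary for the training loss.

\citet{wang} studied this question for categorical observations. Their main theorem (Theorem 1 there, formalized as Theorem 2) asserts that under rotational invariance some GD network is stationary. Their proof runs two inductions over the layers, the second of which tracks Jacobians of the self-attention and cross-attention maps. It then averages derivatives over a random orthogonal matrix, and finally follows a gradient flow to infinite time.

None of these steps is needed. At a GD network, the directions orthogonal to the GD family are spanned by matrices $uv^\top$ with $u\perp v$. A reflection shows that the loss is an \emph{even} function along each of these, so its derivative there is zero. The remaining derivatives are handled by minimizing within the family.

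\subsection{Summary of Contributions}

\begin{enumerate}[leftmargin=*]
\item We prove the stationarity theorem under the original assumptions, using only elementary calculus (Appendices \ref{sec:proof} and \ref{sec:key}). The step sizes may be fixed at arbitrary values, as in the original proof, or trained with the other weights.
\item We examine whether the stationary point is finite. The proof above does not depend on these results.
\begin{enumerate}
\item For softmax attention there may be no finite GD stationary point. Read as a claim about finite weights, in the variables of its proof, the original theorem is therefore false. In general it holds in the limiting sense proved here (Appendix \ref{sec:counter}).
\item For RBF attention with fixed positive step sizes, a finite GD stationary point exists at every depth under a mild condition on the covariates (Appendix \ref{sec:rbf}).
\end{enumerate}
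\end{enumerate}

\subsection{Related Work}

The method of random rotations followed by a flow was used by \citet{ahn} for linear attention. Related stationarity results cover nonlinear attention \citep{cheng} and operator learning \citep{mishra}. \citet[Theorem 3]{ahn} and \citet{mishra} state their conclusion as the vanishing of the \emph{infimum} of the gradient norm, and Ahn et al.\ caution that it may not be attained. This is also what the argument of \citet{wang} supports, since their flow is not shown to converge. Theirs is the only proof for the categorical model that we know of.

The ideas we use are classical. That a critical point among symmetric points is a critical point is the principle of symmetric criticality \citep{palais}. \citet{arjevani} apply it to ReLU networks, and note that compact sublevel sets then give a symmetric critical point. \citet{ziyin} studies the constraints that mirror symmetries place on gradients, including under weight decay. For attention, \citet{bordelon} use rotational invariance to keep gradients isotropic in a model of in-context linear regression, and \citet{musat} use token and position symmetries to confine gradients to a subspace.

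That a differentiable function bounded below has arbitrarily small gradients is a well-known consequence of the principle of \citet{ekeland}. In finite dimensions it is standard to obtain this by adding a coercive penalty \citep[see][]{hu}. Our observation is that the most elementary cases of these two ideas give the whole theorem. We prove both directly, and invoke none of the results above.

\section{Model Setup}

\subsection{Softmax model for category probabilities}

We work in the model of \citet{wang}. Each category $c\in\{1,\dots,C\}$ has a fixed embedding $w_c\in\R^{d'}$. A latent vector $f\in\R^{d'}$ determines category probabilities and a mean embedding,
\begin{equation*}
p(c\,|\,f)=\frac{\exp(w_c^\top f)}{\sum_{c'=1}^C\exp(w_{c'}^\top f)},
\qquad
\xi(f)=\sum_{c=1}^C p(c\,|\,f)\,w_c .
\end{equation*}
The network sees pairs $(x_i,y_i)$ for $i=1,\dots,N$, with $x_i\in\R^d$, and must predict the label $y_{N+1}$ of a query $x_{N+1}$.

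\subsection{Functional GD for the latent function}

Let $f_{j,\ell}$ be the estimate of the latent function at $x_j$ after $\ell$ steps, with $f_{j,0}=0$. Functional GD on the cross-entropy of the $N$ labeled pairs is
\begin{equation}
f_{j,\ell+1}=f_{j,\ell}+\frac{\alpha_\ell}{N}\sum_{i=1}^N\big[w_{y_i}-\xi(f_{i,\ell})\big]\,\kappa_\ell(x_i,x_j).
\label{eq:gd}
\end{equation}
We use the term GD as the proof of \citet{wang} does. The step size and the scale parameter of $\kappa_\ell$ are real numbers that may depend on the layer, and $\kappa_\ell$ may be a softmax weight instead of a kernel.

\section{Theoretical Analysis}

For an $L$-layer network with parameters $\theta$, the population loss is
\begin{equation}
\Lb(\theta)=\E\big[-\log p(y_{N+1}\,|\,f_{N+1,L})\big]\ \ge\ 0 .
\label{eq:loss}
\end{equation}

\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
\label{thm:informal}
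Suppose that attention scores depend only on the covariates, that the data distribution is rotationally invariant, and that cross-attention computes $\xi$ exactly. Then there is a sequence of networks, each implementing \eqref{eq:gd} exactly, along which $\nabla\Lb\to0$ and the loss tends to its infimum over GD networks. Every limit point of the sequence implements \eqref{eq:gd} and is an exact stationary point of $\Lb$.
\end{theorem}

The full assumptions and the proof are in Appendix \ref{sec:main}. Three points deserve comment.

\medskip\noindent
\textbf{1. Why Depth Plays No Role:} The covariate matrix $X$ and the key-query matrix $B_\ell$ enter the network only through $X^\top B_\ell X$. A symmetry of the data is therefore a symmetry of the loss. Using it \emph{before} differentiating removes the need to look inside the layers.

\medskip\noindent
\textbf{2. Weight Decay in Place of a Flow:} Each member of the sequence minimizes $\Lb(\theta)+\frac\lambda2\|\theta\|^2$ among GD networks, for some $\lambda>0$. It is an exact stationary point of this penalized loss in the whole parameter space, and its gradient for $\Lb$ has norm at most $\sqrt{2\lambda\Lb(0)}$. With trained step sizes this bound is $\sqrt{2\lambda\log C}$.

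\medskip\noindent
\textbf{3. The Limit May Be Infinite:} Softmax attention may always benefit from becoming sharper, and then the sequence has no limit point (Proposition \ref{prop:counter}). RBF attention is not normalized, so large weights produce confident mistakes. This keeps the sequence bounded in the setting of Proposition \ref{prop:rbf}.

\section{Conclusions}

Stationarity of in-context GD for categorical data follows from a reflection symmetry of the loss and the fact that the loss is nonnegative. In general the conclusion concerns a limit, and it becomes exact under any positive amount of weight decay. Without weight decay, finiteness depends on the attention map and the data, and we have not settled it for linear attention. Like the original theorem, ours does not assert that training from a generic initialization reaches a GD network.

\section*{Impact Statement}

This note simplifies and corrects a mathematical result. It introduces no new model or data.

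\appendix

\section*{APPENDIX}

\section{Summary of Content in this Appendix}

\begin{itemize}
\item \textbf{Section \ref{sec:main}}: the formal theorem and its complete proof.
\item \textbf{Section \ref{sec:finite}}: a case with no finite GD stationary point, and a case in which one always exists.
\end{itemize}

\section{Theorem 2 and Proof\label{sec:main}}

\subsection{Setup}

Let $X=[x_1,\dots,x_{N+1}]$, $y=(y_1,\dots,y_{N+1})$ and $\Gamma=[w_{y_1},\dots,w_{y_N},0]$. The state $Z_\ell$ stacks blocks $X_\ell,\Gamma_\ell,F_\ell$ of heights $d,d',d'$, initially $X,\Gamma,0$. Column $j$ of $F_\ell$ is $f_{j,\ell}$. Cross-attention supplies $\Xi(F_\ell)=[\xi(f_{1,\ell}),\dots,\xi(f_{N,\ell}),0]$, and for $\ell=0,\dots,L-1$,
\begin{equation*}
Z_{\ell+1}=Z_\ell+W_{V,\ell}
\begin{bmatrix}X_\ell\\ \Gamma_\ell-\Xi(F_\ell)\\ F_\ell\end{bmatrix}
\tilde h\big(Z_\ell^\top W_{K,\ell}^\top W_{Q,\ell}Z_\ell\big).
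\end{equation*}
The attention map $\tilde h$ is any map from $(N+1)\times(N+1)$ matrices to matrices of the same size. For linear, RBF and softmax attention its last row is zero, and for $i\le N$ the entry $[\tilde h(K)]_{ij}$ is, respectively,
\begin{equation*}
K_{ij},\qquad e^{K_{ij}},\qquad e^{K_{ij}}\Big/\sum_{r=1}^N e^{K_{rj}} .
\end{equation*}

\subsection{Assumptions}

These are the four assumptions of \citet{wang}.

\medskip\noindent
\textbf{Assumption 1.} $W_{K,\ell}^\top W_{Q,\ell}$ vanishes outside its upper-left block $B_\ell\in\R^{d\times d}$.

\medskip\noindent
\textbf{Assumption 2.} $W_{V,\ell}$ vanishes outside its $(3,2)$ block, which is $t_\ell I_{d'}$ for a scalar $t_\ell$.

\medskip\noindent
\textbf{Assumption 3.} $UX$ has the same law as $X$ for every orthogonal $U\in\R^{d\times d}$.

\medskip\noindent
\textbf{Assumption 4.} Given $X$, the labels are independent, and $y_i$ has law $p(\,\cdot\,|\,\tilde g(X^\top x_i))$ for some function $\tilde g:\R^{N+1}\to\R^{d'}$.

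\medskip
By Assumptions 1 and 2, only the last block of the state changes, and the forward pass reads
\begin{equation}
F_0=0,\qquad F_{\ell+1}=F_\ell+t_\ell\,\big(\Gamma-\Xi(F_\ell)\big)\,\tilde h(X^\top B_\ell X).
\label{eq:forward}
\end{equation}
We treat two cases at once. With \emph{fixed steps}, $\theta=(B_0,\dots,B_{L-1})$ and $t=(t_0,\dots,t_{L-1})$ is an arbitrary constant vector. This is the case considered in the original proof. With \emph{trained steps}, $\theta$ also includes $t$. In both cases the parameter space has the Euclidean (Frobenius) inner product, and we define the linear subspace
\begin{equation*}
\Ss=\{\theta:\ B_\ell=b_\ell I_d\text{ for some scalars } b_0,\dots,b_{L-1}\}.
\end{equation*}

The loss \eqref{eq:loss} is taken to be finite and differentiable, as it is implicitly in \citet{wang}. This is automatic, for example, when $\tilde h$ is continuously differentiable and the covariates are bounded.

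\subsection{Theorem Statement}

\begin{theorem}[Formal Version of Theorem \ref{thm:informal}]
\label{thm:main}
Under Assumptions 1--4, with fixed or trained steps, every $\theta\in\Ss$ implements the GD iteration \eqref{eq:gd}, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every stationary point of the restriction $\Lb|_{\Ss}$ is a stationary point of $\Lb$.
\item For every $\lambda>0$ there is $\theta_\lambda\in\Ss$ with
\begin{equation*}
\nabla\Lb(\theta_\lambda)+\lambda\theta_\lambda=0
\qquad\text{and}\qquad
\|\nabla\Lb(\theta_\lambda)\|^2\le2\lambda\,\Lb(0).
\end{equation*}
In particular, $\inf_{\theta\in\Ss}\|\nabla\Lb(\theta)\|=0$.
\item As $\lambda\to0$, we have $\Lb(\theta_\lambda)\to\inf_{\Ss}\Lb$, and every limit point of $\theta_\lambda$ is a stationary point of $\Lb$ in $\Ss$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem 2\label{sec:proof}}

For $\theta\in\Ss$, column $j$ of \eqref{eq:forward} is \eqref{eq:gd} with $\alpha_\ell=Nt_\ell$ and $\kappa_\ell(x_i,x_j)=[\tilde h(b_\ell X^\top X)]_{ij}$. The next subsection shows that
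\begin{equation}
\nabla\Lb(\theta)\in\Ss\qquad\text{for every }\theta\in\Ss .
\label{eq:key}
\end{equation}

\begin{enumerate}[label=(\alph*)]
\item At such a point the gradient is orthogonal to $\Ss$. It also lies in $\Ss$, so it is zero.

\item Since $\Lb\ge0$, the continuous function $\Lb(\theta)+\frac\lambda2\|\theta\|^2$ tends to infinity with $\|\theta\|$, and so has a minimizer $\theta_\lambda$ on $\Ss$. Its gradient $\nabla\Lb(\theta_\lambda)+\lambda\theta_\lambda$ is orthogonal to $\Ss$ and lies in $\Ss$, so it is zero. Comparison with $\theta=0$ gives $\frac\lambda2\|\theta_\lambda\|^2\le\Lb(0)$. Hence $\|\nabla\Lb(\theta_\lambda)\|^2=\lambda^2\|\theta_\lambda\|^2\le2\lambda\Lb(0)$.

\item For every $\theta\in\Ss$ we have $\Lb(\theta_\lambda)\le\Lb(\theta)+\frac\lambda2\|\theta\|^2$, so $\Lb(\theta_\lambda)\to\inf_\Ss\Lb$. A limit point therefore minimizes $\Lb|_\Ss$, and (a) applies. \qed
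\end{enumerate}

\subsection{Proof of (\ref{eq:key})\label{sec:key}}

Let $U$ be orthogonal. The law of $y$ given $X$ depends only on $X^\top X$ by Assumption 4, so $(UX,y)$ has the same law as $(X,y)$ by Assumption 3. In \eqref{eq:forward}, replacing $X$ by $UX$ is the same as replacing every $B_\ell$ by $U^\top B_\ell U$. This conjugation therefore leaves $\Lb$ unchanged.

Fix $\theta\in\Ss$ and a layer $k$, and put $G=\nabla_{B_k}\Lb(\theta)$. Given nonzero vectors $u\perp v$, take the reflection $U=I-2uu^\top/\|u\|^2$, for which $Uu=-u$ and $Uv=v$. Conjugation by $U$ fixes every $b_\ell I$, and
\begin{equation*}
U^\top(b_kI+s\,uv^\top)\,U=b_kI-s\,uv^\top .
\end{equation*}
So the loss obtained by adding $s\,uv^\top$ to $B_k$ is an even function of $s$. Its derivative at $s=0$, which is $u^\top Gv$, must vanish.

For $i\ne j$, the choice $(u,v)=(e_i,e_j)$ gives $G_{ij}=0$, and then $(u,v)=(e_i+e_j,\,e_i-e_j)$ gives $G_{ii}=G_{jj}$. Thus $G$ is a multiple of the identity. Since $k$ was arbitrary and $\Ss$ does not constrain $t$, this proves \eqref{eq:key}. \qed

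\subsection{Remarks on the parameterization}

\textbf{Shared weights.} If all layers share one pair $(t,B)$, the same proof applies with the shared matrix in place of $B_k$. It then gives \eqref{eq:gd} with a single step size and a single kernel.

\medskip\noindent
\textbf{Separate keys and queries.} By the chain rule, stationarity in $B_\ell$ implies stationarity in its key and query factors. The limiting statement also carries over. Factor $b_\ell I$ into $\sqrt{|b_\ell|}\,I$ and $\pm\sqrt{|b_\ell|}\,I$. At $\theta_\lambda$, the gradient in either factor has norm at most $\lambda\|\theta_\lambda\|^{3/2}=O(\lambda^{1/4})$.

\medskip\noindent
\textbf{Degenerate points.} With fixed steps, finite stationary points can be produced trivially in two ways. One can take $t=0$, so that the network does nothing. Or one can differentiate in the key and query factors and set both to zero, so that attention ignores the covariates. Neither the original argument nor ours relies on these devices.

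\section{Finiteness of the Stationary Point\label{sec:finite}}

\subsection{Softmax attention: the point may lie at infinity\label{sec:counter}}

\begin{proposition}
\label{prop:counter}
Consider softmax attention in any dimension $d$, with either (i) any depth and any fixed steps $t\ne0$, or (ii) one layer and a trained step. There is a data distribution with bounded covariates, satisfying Assumptions 3 and 4, for which no point of $\Ss$ is stationary.
\end{proposition}

\begin{proof}
Take $N=2$, $d'=1$, and two categories with embeddings $\pm1$, and identify each label with its embedding. Then $\xi=\tanh$ and $-\log p(y\,|\,f)=\log(2\cosh f)-yf$. Let $X=[x,-x,x]$ with $x$ uniform on the unit sphere, and let $\tilde g(v)=\frac12(1+v_3)\operatorname{artanh}m$ with $0<m<1$. The labels are independent, with $\E y_1=\E y_3=m$ and $\E y_2=0$.

At a point of $\Ss$, positions 1 and 3 give the two keys the weights $\frac12(1+\tanh b_\ell)$ and $\frac12(1-\tanh b_\ell)$, and position 2 gives them the same weights in reverse order. Set $P_0=Q_0=0$ and
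\begin{equation*}
P_{\ell+1}=P_\ell+t_\ell(1-\tanh P_\ell),\qquad
Q_{\ell+1}=Q_\ell+t_\ell\tanh(b_\ell)(1-\tanh Q_\ell).
\end{equation*}
By \eqref{eq:forward}, $F_\ell=y_1P_\ell\,[1,1,1]$ if $y_2=y_1$, and $F_\ell=y_1Q_\ell\,[1,-1,1]$ otherwise. Each case has probability $\frac12$, independently of $(y_1,y_3)$, so
\begin{equation*}
\Lb=\tfrac12\phi(P_L)+\tfrac12\phi(Q_L),\qquad
\phi(z)=\log(2\cosh z)-m^2z,\qquad \phi'(z)=\tanh z-m^2 .
\end{equation*}

(i) We have $|Q_L|\le T:=2\sum_\ell|t_\ell|$. Choose $m$ with $m^2>\tanh T$, so that $\phi'(Q_L)<0$ throughout $\Ss$. If $k$ is the last layer with $t_k\neq0$, then $Q_L=Q_{k+1}$ and
\begin{equation*}
\frac{\partial\Lb}{\partial b_k}=\frac{t_k\,\phi'(Q_L)\,(1-\tanh Q_k)}{2\cosh^2b_k}\neq0 .
\end{equation*}

(ii) Here $\Lb=\frac12\phi(t)+\frac12\phi(t\tanh b)$. If $t=0$, then $\partial_t\Lb=-\frac12m^2(1+\tanh b)\ne0$. If $t\ne0$, then $\partial_b\Lb=0$ forces $\phi'(t\tanh b)=0$, after which $\partial_t\Lb=0$ forces $\phi'(t)=0$. As $\phi'$ is injective, this gives $\tanh b=1$, which is impossible.
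\end{proof}

Dependence among the covariates is not essential to (i). Take $d=1$, independent uniform signs $x_1,x_2,x_3$, and the same $\tilde g$. Prompts with $x_1=x_2$ contribute a loss that does not depend on the $b_\ell$. The other prompts are those above, up to the order of the two examples.

\subsection{RBF attention: a finite stationary point\label{sec:rbf}}

\begin{proposition}
\label{prop:rbf}
In the setting of Theorem \ref{thm:main}, consider RBF attention with any depth and fixed steps $t_\ell>0$. Suppose that $x_1^\top x_{N+1}$ takes each sign with positive probability, as it does for independent covariates uniform on a sphere. Then $\Lb|_\Ss$ has a minimizer, and this minimizer is an exact stationary point of $\Lb$.
\end{proposition}

\begin{proof}
If all embeddings coincide, the loss is constant. Otherwise choose $c,c'$ maximizing $\|w_c-w_{c'}\|$, and put $a=w_c-w_{c'}$. By Cauchy--Schwarz, $a^\top(w_c-w_j)=\|a\|^2-a^\top(w_j-w_{c'})\ge0$ for all $j$, with strict inequality for $j=c'$. Hence $\rho(f)=a^\top(w_c-\xi(f))$ is continuous and strictly positive.

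Let $A$ be the event that $y_1=\dots=y_N=c$ and $y_{N+1}=c'$. By Assumption 4, it has positive probability given any $X$. On $A$, for $\theta\in\Ss$,
\begin{equation}
-\log p(c'\,|\,f_{N+1,L})\ \ge\ a^\top f_{N+1,L}
=\sum_{\ell=0}^{L-1}\sum_{i=1}^N t_\ell\,\rho(f_{i,\ell})\,e^{b_\ell x_i^\top x_{N+1}},
\label{eq:rbf}
\end{equation}
and every term of the sum is positive.

Suppose that a minimizing sequence in $\Ss$ is unbounded, and let $k$ be the first layer for which $b_k$ is unbounded. Pass to a subsequence along which $b_0,\dots,b_{k-1}$ converge and $\sigma b_k\to\infty$ for some sign $\sigma$. For each prompt, $f_{1,k}$ is a continuous function of $b_0,\dots,b_{k-1}$ alone, so $\rho(f_{1,k})$ has a positive limit. The term $(\ell,i)=(k,1)$ of \eqref{eq:rbf} then tends to infinity on $A\cap\{\sigma x_1^\top x_{N+1}>0\}$, an event of positive probability. Fatou's lemma gives $\Lb\to\infty$, a contradiction.

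Minimizing sequences are therefore bounded, so a minimizer exists by continuity. It is stationary by Theorem \ref{thm:main}(a).
\end{proof}

The sign condition cannot simply be dropped. Take $N=1$, $x_1=x_2$ uniform on the unit sphere, embeddings $\pm1$, and $\tilde g=0$. On $\Ss$ we then have $\Lb=\log(2\cosh P_L)$, where $P_0=0$ and $P_{\ell+1}=P_\ell+t_\ell e^{b_\ell}(1-\tanh P_\ell)$. For every choice of positive steps, its derivative in $b_{L-1}$ is strictly positive.

\end{document}
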